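# Exemplar-based clustering near the greedy ratio: A square-root law for similarity queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit greedy algorithms solve exemplar-based clustering and stochastic facility location to within $(1-1/e-\epsilon)\mathrm{OPT}-\nu$. Their cost is linear in the number $n$ of candidates when the number $k$ of exemplars is fixed, but is quadratic for large $k$. We determine how much of this cost is forced by the guarantee itself, by asking only for the optimal utility or for the exemplar of a given point.

We show that $k(n/k)^{O(1/\sqrt\epsilon)}$ similarity queries suffice. For $k=n^\kappa$ with $0<\kappa<1$ and small $\nu\le\epsilon$, we show that $\min\{nk,\,k(n/k)^{\Omega(1/\sqrt\epsilon)}\}\,n^{-o(1)}$ queries are necessary. The lower bound is unconditional, and it holds for maximum coverage and for metrics with distances 1 and 2. Hence the complexity in the worst case over $k$ is $n^{2-\Theta(\sqrt\epsilon)}$. Every ratio below $1-1/e$ is attainable in truly subquadratic time, and the ratio $1-1/e$ itself is not.

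## 1 Introduction

Selecting a few representatives of a large population is a standard use of submodular maximization. We are given candidates $[n]$, a distribution $P$ of clients, and similarities $w(i,z)\in[0,1]$. The problem is

$$\mathrm{OPT}=\max_{S\subseteq[n],\,|S|\le k}F(S),\qquad F(S)=\mathbb E_{z\sim P}\Big[\max_{i\in S}w(i,z)\Big].\tag{1}$$

Binary similarities give maximum coverage. In exemplar-based clustering (Gomes & Krause, 2010), candidates and clients are the same $n$ points. The similarity is then $(\mathrm{dist}(z_0,z)-\mathrm{dist}(i,z))_+$, scaled to $[0,1]$, for a phantom exemplar $z_0$. An algorithm may draw clients, and each evaluation of $w$ is one *query*.

Greedy attains the ratio $1-1/e$ (Nemhauser et al., 1978). Jawanpuria et al. (2024) replace each greedy step by best-arm identification. For fixed accuracy and confidence, their BSG algorithm reaches $(1-1/e-\epsilon)\mathrm{OPT}-\nu$ with $O(nk^2\log k)$ queries. This removes the quadratic cost of exemplar-based clustering when $k$ is small.

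Can the quadratic cost be removed for every $k$? It cannot if all exemplars must be listed, since that takes $\Omega(nk)$ queries (Remark 3.7). However, a curve of utility against $k$ needs no such list, and neither does assigning one point to its exemplar. We therefore call $\widehat V$ an *$(\epsilon,\nu)$-estimate* if

$$(1-1/e-\epsilon)\,\mathrm{OPT}-\nu\ \le\ \widehat V\ \le\ \mathrm{OPT}.\tag{2}$$

Our contributions are the following.

**1.** We compute an $(\epsilon,\nu)$-estimate in time $O_{\epsilon,\nu}\big(k(n/k)^{C/\sqrt\epsilon}\big)$, where $C$ is an absolute constant. Within the same bound we can assign a client to its exemplar in one fixed solution (Section 3).

**2.** We prove that the exponent $1/\sqrt\epsilon$ is optimal up to a constant factor, all the way to the cost $nk$ of solving the problem outright (Section 4). In particular, for every $\kappa\in(0,1)$ there is an $\epsilon>0$ for which estimation with $k=n^\kappa$ needs $(nk)^{1-o(1)}$ queries.

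**3.** The two bounds give the worst-case complexity $n^{2-\Theta(\sqrt\epsilon)}$ (Corollary 4.4).

Table 1: Queries for exemplar-based clustering with fixed small $\nu\le\epsilon$ and fixed confidence. The last column allows distances to be cached.

| Method | Output | Queries | Worst $k$ |
|---|---|---|---|
| Stochastic Greedy (Mirzasoleiman et al., 2015) | set | $O(n^2)$ | $n^2$ |
| BSG (Jawanpuria et al., 2024) | set | $O(nk^2\log k)$ | $n^2$ |
| Greedy on sampled clients | set | $O(nk\log n)$ | $n^2$ |
| Upper bound (**this work**) | estimate | $O(\min\{nk\log n,\ k(n/k)^{O(1/\sqrt\epsilon)}\})$ | $n^{2-\Omega(\sqrt\epsilon)}$ |
| Lower bound (**this work**) | estimate | $\min\{nk,\ k(n/k)^{\Omega(1/\sqrt\epsilon)}\}\,n^{-o(1)}$ | $n^{2-O(\sqrt\epsilon)}$ |

Complete proofs are in the appendix.

## 2 Related work

### 2.1 Stochastic submodular maximization

A sample of $O(k\nu^{-2}\log n)$ clients preserves $F$ to within $\nu/2$ on all feasible sets; see Karimi et al. (2017). Threshold greedy (Badanidiyuru & Vondrák, 2014) on this sample solves (1) with $O(nk\nu^{-2}\log n)$ queries, in time $\widetilde O_{\epsilon,\nu}(nk)$. BanditPAM (Tiwari et al., 2020) is almost linear for fixed $k$ under assumptions on the data.

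Peng & Rubinstein (2025) prove a near-linear lower bound for submodular maximization with a value oracle. One call to such an oracle does the work of many similarity queries.

### 2.2 Sublinear-time estimation

**Covering problems.** Optimal values can be estimated by simulating a greedy or distributed algorithm locally (Kuhn et al., 2006; Parnas & Ron, 2007; Nguyen & Onak, 2008; Yoshida et al., 2009). For general set systems these simulations are superpolynomial in the degrees. Indyk et al. (2018) and Mitrović et al. (2026) study set cover with adjacency-list access. We know of no published algorithm for (2) that is truly subquadratic for every $k$.

**Matching.** The closest results concern matching size. Additive error $\epsilon n$ is attainable with $n^{2-\Omega_\epsilon(1)}$ matrix queries (Bhattacharya et al., 2023). The exponent must tend to 2 as $\epsilon\to0$ (Behnezhad et al., 2024; Azarmehr et al., 2025). In bipartite graphs of degree $\Delta$ the complexity is $\Delta^{\Theta(1/\epsilon)}$ (Behnezhad et al., 2023; Cohen & Roghani, 2026). For (1), we find the order of the exponent in both the sparse and the near-quadratic regimes.

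### 2.3 Borrowed tools

The algorithm uses the following earlier ideas:

- the concave Poisson relaxation (Dughmi et al., 2011);
- reweighting of violated constraints (Clarkson, 1995);
- large multiplicative steps that are allowed to stall (Bar-Yehuda et al., 2016);
- recursive level tests with early stopping (Kapralov et al., 2020);
- bounding cost by counting incoming calls (Yoshida et al., 2009; Behnezhad, 2021).

The lower bound uses partition systems (Feige, 1998) and the local uniformity of linear equations on expanders (Bogdanov et al., 2002). Hiding rare links among decoys along a chain of layers comes from the matching bounds above.

## 3 Proposed approach

An *item* is a pair $\xi=(z,u)$ with law $\mu=P\times\mathrm{Unif}[0,1]$. Let $A_i=\{(z,u):u<w(i,z)\}$. Then $F(S)=\mu(\bigcup_{i\in S}A_i)$, and one query decides whether $\xi\in A_i$.

For $y\in\mathbb R_+^n$ write $|y|=\sum_iy_i$ and $y(\xi)=\sum_{i:\xi\in A_i}y_i$, and put

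$$G(y)=\int(1-e^{-y(\xi)})\,d\mu,\qquad g_i(y)=\partial_iG(y)=\int_{A_i}e^{-y(\xi)}\,d\mu .$$

Thus $G(y)$ is the expected utility of a Poisson sample of candidates with intensity $y$. The function $G$ is concave, each $g_i$ is non-increasing, and for $x,y\ge0$,

$$\sum_ix_ig_i(y+x)\le G(y+x)-G(y)\le\sum_ix_ig_i(y).\tag{3}$$

If $|y|\le k$, then $G(y)\le\mathrm{OPT}$. Indeed, $k$ independent draws from the sub-probability vector $y/k$ cover $\xi$ with probability $1-(1-y(\xi)/k)^k\ge1-e^{-y(\xi)}$.

### 3.1 Reweighted Poisson sampling (RPS)

RPS replaces the budget by a price $\tau$ per exemplar. It raises the sampling rate of candidates whose gain exceeds the price. After each round, it re-optimizes over combinations of all rate vectors found so far.

Let $\epsilon\in(0,1)$ and, without loss of generality, $\nu\le1/3$. Set

$$\gamma=\nu^2/200,\qquad B=\gamma^{-2},\qquad m=16\big(2^{\lceil\log_4(1/\epsilon)\rceil}-1\big)\le32/\sqrt\epsilon .$$

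Let $K$ be an integer that is sufficiently large in terms of $\epsilon$ and $\nu$. Set

$$L=\lceil4\log_K(n/k)\rceil+\lceil2K^2/\gamma^2\rceil,\qquad T=2mL .$$

---

**Algorithm 1** RPS at a price $\tau\in[\gamma/k,1/k]$

Let $x^0_i=\gamma/(\tau n)$ for all $i$. For $t=0,\dots,T$:

1. Write $X^t=x^0+\dots+x^t$ and $\lambda\cdot x=\sum_{v\le t}\lambda_vx^v$. Define
$$\Phi_t(\lambda)=G(X^t+\lambda\cdot x)-\tau|\lambda\cdot x|,\qquad\Phi_t^*=\max_{\lambda\in[0,B]^{t+1}}\Phi_t(\lambda).$$
2. Find and store $\lambda^t\in[0,B]^{t+1}$ that is *accurate*, meaning $\Phi_t(\lambda^t)\ge\Phi_t^*-1/T$.
3. Put $y^t=X^t+\lambda^t\cdot x$, and define the lookahead $\hat y^t=y^t+K^2x^t$.
4. If $t<T$, define $x_i^{t+1}=Kq_i^tx_i^t$, where $q_i^t$ is the probability that $\mathrm{Test}(i,t)$ passes.

---

Only the short vectors $\lambda^t$ are stored. The vectors $x^t$ are never computed. They are sampled through the routines below, with fresh randomness in every call.

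---

**Algorithm 2** Sampling routines

**Keep$(i,t)$.** Run $\mathrm{Test}(i,0),\dots,\mathrm{Test}(i,t-1)$ until one fails. Succeed if none fails.

**Scan$(\xi,t,\ell)$.** Run a Poisson process of rate $K^t|x^0|$ on $[0,\ell]$, labeling each arrival by a uniform $i\in[n]$. For each arrival with $\xi\in A_i$, call $\mathrm{Keep}(i,t)$. Stop at the first success and report a hit.

**Free$(\xi,t,\lambda)$.** In a first pass, run $\mathrm{Scan}(\xi,v,1)$ for $v=0,\dots,t$. In a second pass, run $\mathrm{Scan}(\xi,v,\lambda_v)$ for $v=0,\dots,t$. Stop at the first hit.

**Test$(i,t)$.** With probability $\gamma^2/K$, pass at once. Otherwise draw up to $D=\lceil K/\tau\rceil$ items. On each item in $A_i$, run Free at level $t$ with the coefficients of $\hat y^t-X^t$. Stop and pass as soon as $s=8K^3$ items have survived the first pass. Failing that, pass if and only if at least $(1+2\gamma)\tau D$ items survived both passes.

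---

$\mathrm{Keep}(i,t)$ succeeds with probability $x_i^t/(K^tx_i^0)$. Hence hits in a level-$t$ scan occur at rate $x^t(\xi)$. A draw in $\mathrm{Test}(i,t)$ lies in $A_i$ and survives the first pass with probability $g_i(X^t)$. It lies in $A_i$ and survives both passes with probability $g_i(\hat y^t)$.

Three questions remain: how good $y^T$ is, what the recursion costs, and how to return from prices to the budget.

### 3.2 Convergence of RPS

The objective $\Phi_t$ does not charge for $X^t$. The first result shows that this is harmless.

**Lemma 3.1.** *If $\lambda^0,\dots,\lambda^{t-1}$ are accurate, then $\tau|X^t|\le10\gamma$.*

*Proof.* See Section B.1. ∎

**Theorem 3.2.** *If all $\lambda^t$ are accurate, then*

$$G(y^T)+\tau(k-|y^T|)\ \ge\ (1-1/e-\epsilon)\,\mathrm{OPT}-19\gamma .$$

*Proof.* See Section B.2. ∎

*Remark* 3.3. The gain of an optimal exemplar can noticeably exceed the price in only an $O(1/m)$ fraction of rounds. This alone gives error $O(1/m)$. Re-optimization also makes the excesses small in mean square, because gains can move only when $\Phi_t^*$ rises. Excesses that are both rare and small give error $O(1/m^2)$.

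### 3.3 Computational cost of RPS

A *probe* at level $t\le T$ has two parts.

- It calls $\mathrm{Free}(\xi,t,\lambda)$ for $\xi\sim\mu$ and some $\lambda\in[0,B+1]^{t+1}$. This hits with probability $G(X^t+\lambda\cdot x)$.
- For each $v\le t$, it calls $\mathrm{Keep}(i,v)$ on $\mathrm{Poisson}(\gamma K^v)$ uniform candidates. The number of successes is Poisson with mean $\tau|x^v|$.

**Lemma 3.4.** *For any stored coefficients, a probe takes expected time $O(kTK^{5T+1})$.*

*Proof.* See Section B.3. ∎

### 3.4 RPS under a budget

Time is measured with unit cost for arithmetic, random draws and queries.

**Theorem 3.5.** *There is an absolute constant $C$ such that, for all $1\le k\le n$, an $(\epsilon,\nu)$-estimate can be computed with probability at least $1-\delta$ in time*

$$O_{\epsilon,\nu}\big(k(n/k)^{C/\sqrt\epsilon}\log(2/\delta)\big).$$

*Proof.* We run RPS on a grid of prices and interpolate; see Section B.4. ∎

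**Corollary 3.6.** *Preprocessing within the same expected time, successful with probability at least $0.9$, implicitly fixes a random set $S$ and an assignment routine. Given success:*

- *$|S|\le k$ except with probability $e^{-\Omega(\nu^2k)}$.*
- *For $z\sim P$, the routine returns a member $i(z)$ of $S$, or nothing, within the same expected time.*
- *$\mathbb E\,w(i(z),z)\ge(1-1/e-\epsilon)\mathrm{OPT}-O(\nu)$, where returning nothing scores zero.*

*Proof.* See Section B.5. ∎

*Remark* 3.7. Listing $S$ costs $\Omega(nk)$ queries for $k\le n/10$ and small $\epsilon,\nu$, as for $k$-median (Mettu & Plaxton, 2004). Take $k$ equally likely clients. Each candidate independently covers one uniform client with probability $k/n$, and otherwise covers nothing. Then $\mathbb E\,\mathrm{OPT}\ge1-1/e$. A candidate with no positive answer so far is useful with probability at most $k/n$, and its next answer is positive with probability at most $2/n$. So $Q$ queries give expected utility at most $2Q/(nk)+k/n$.

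## 4 Lower bound

We hide a chain of parity constraints whose links are rare and surrounded by decoys. In the YES model the chain is consistent, and an almost perfect cover exists. In the NO model one link is twisted. A solution can spread the twist over the $p$ layers of the chain, but it still falls $\Omega(1/p^2)$ short of $1-1/e$.

### 4.1 The instances

Fix an integer $r\ge1$, a number $\kappa\in(0,1)$ and a small $\theta>0$. Let $k=\lfloor n^\kappa\rfloor$ with $n\to\infty$. Define the constants

$$p=2r+1,\qquad\alpha=10^{-4}p^{-2},\qquad a=\lceil2/(\kappa\theta)\rceil .$$

Take a power of two $d\ge(200/\alpha)^2$, put $h=2d/\alpha$, and take a power of two $q\ge4h^2d^2/\alpha$. Let $\Sigma$ be an $\mathbb F_2$-vector space of size $q$ with a subspace $\Gamma$ of size $d$. Put $\Delta=\lceil\log^2n\rceil$.

**Codes.** We use $\mathbb F_2$-linear codes $\mathcal C\subseteq\mathbb F_2^{2\Delta}$ and $\mathcal C'\subseteq\Sigma^{2\Delta}$ of size $\Delta^{O(1)}$, constructed in Section C.1, with these properties.

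- (C1) In each code, any $3a$ coordinates of a uniform codeword are independent and uniform.
- (C2) For nonzero $c\in\mathcal C$, the average of $(-1)^{c_l}$ over either half of the coordinates lies in $[-\alpha,\alpha]$.
- (C3) A nonzero word of $\mathcal C'$ has at most $4\Delta d/q$ coordinates in $\Gamma$.

**Graph.** Put

$$N=\lceil k/(pd)\rceil,\qquad M=\Big\lfloor\frac n{p|\mathcal C||\mathcal C'|\log n}\Big\rfloor,\qquad\rho=\frac{dN}M=\frac kn\,n^{o(1)} .$$

There are $p$ layers, indexed $-r,\dots,r$. Each consists of $\Delta$ blocks of $N$ *sites*.

For each layer $j$ there is a family of $M$ *bundles*. Such a bundle has a left port in every block of layer $j$ and a right port in every block of layer $j+1$, where layer $r+1$ means layer $-r$. Each port is attached to an independent uniform site of its block. Left and right ports index the two halves of a codeword.

Bundles of family $r$ are *anchors*, and the others are *ordinary*. Each bundle is independently *special* with probability $\rho$.

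**Clients and candidates.** A client $(v,b,Z)$ consists of a uniform site $v$, a uniform bit $b$, and a set $Z\subseteq\Sigma$ with one independent uniform element from each coset of $\Gamma$.

Bundle $i$ carries *data* $(\beta_i,\sigma_i)\in\mathbb F_2^{2\Delta}\times\Sigma^{2\Delta}$. It has one candidate $(i,c,c')$ for each $(c,c')\in\mathcal C\times\mathcal C'$. This candidate covers $(v,b,Z)$ if some port $l$ of $i$ is attached to $v$ and

$$b=(\beta_i+c)_l,\qquad(\sigma_i+c')_l\in Z .$$

As an exception, an anchor's candidate covers nothing unless the anchor is special and $c=0$. The data of a non-special anchor is a blank symbol. We pad with empty candidates to reach $n$. Each candidate covers a fraction at most $1/(pdN)\le1/k$ of the clients.

**Bits.** Each site $v$ has a hidden uniform bit $x_v$. The *reference bit* of a port at $v$ is $x_v$ for a right port and $x_v+1$ for a left port. The twist is that, in the NO model, left ports in layer $0$ have reference bit $x_v$.

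For a special bundle, $\beta_i$ is its vector of reference bits plus a codeword $c_i$. Here $c_i$ is uniform in $\mathcal C$ for an ordinary bundle, and $c_i=0$ for an anchor. Non-special ordinary bundles have uniform data.

**Symbols.** In the NO model, $\sigma_i$ is uniform for special bundles too.

In the YES model, each site has a hidden uniform $s_v\in\Sigma$. The left ports of special bundles at $v$ receive the elements of $s_v+\Gamma$ in turn, following a fixed cyclic order of $\Gamma$. The right ports do the same separately. For a special bundle, $\sigma_i$ is the vector of received symbols plus a uniform $c_i'\in\mathcal C'$.

All random choices above are independent.

### 4.2 The gap in utility

**Lemma 4.1.** *For large $n$, a YES instance has $\mathrm{OPT}\ge1-\alpha$ with probability at least $0.99$. With probability $1-o(1)$, a NO instance has*

$$\mathrm{OPT}\le1-\frac1e-\frac1{50p^2}.$$

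*Proof.* See Section C.2. ∎

### 4.3 The cost of detecting the gap

**Lemma 4.2.** *Consider an algorithm that knows the graph and adaptively reads the data of at most*

$$W=N^{-2\theta}\min\{N/\rho,\ \rho^{-(r+1)}\}$$

*bundles. Its transcripts in the two models have total variation distance $o(1)$.*

*Proof.* See Section C.3. ∎

**Theorem 4.3.** *Fix $r\ge1$, $\kappa\in(0,1)$ and $0\le\epsilon,\nu\le1/(200(2r+1)^2)$, and let $k=\lfloor n^\kappa\rfloor$. Any algorithm that returns an $(\epsilon,\nu)$-estimate with probability at least $2/3$ needs*

$$\min\{nk,\ k(n/k)^{r+1}\}\,n^{-o(1)}$$

*queries. This holds for binary similarities. It also holds for exemplar-based clustering of $n$ points with all nonzero distances in $\{1,2\}$.*

*Proof.* Locating a port of a new bundle takes about $N$ queries; see Section C.4. ∎

**Corollary 4.4.** *Fix $0<\nu\le\epsilon\le1/1800$. In the worst case over $k$, the query and time complexities of $(\epsilon,\nu)$-estimation are $n^{2-\Theta(\sqrt\epsilon)}$, with absolute constants in the exponent.*

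*Proof.* For $b\ge1$, a weighted geometric mean gives $\min\{nk,k(n/k)^b\}\le n^{2-1/b}$. The upper bound therefore follows from Theorem 3.5 and Section 2.1.

For the lower bound, take the largest $r$ allowed in Theorem 4.3. It satisfies $r+1\ge1/(36\sqrt\epsilon)$. With $\kappa=r/(r+1)$, the theorem gives $n^{2-1/(r+1)-o(1)}$. ∎

## 5 Conclusion

Estimating the utility of exemplar-based clustering to within $1-1/e-\epsilon$ costs $n^{2-\Theta(\sqrt\epsilon)}$ in the worst case. For $k=n^\kappa$, a polynomial saving over greedy on sampled clients first becomes possible at $\epsilon=\Theta((1-\kappa)^2)$.

These results are asymptotic, and the constants in RPS are far too large for practice. The leading constant in the exponent remains open. So does the case of squared Euclidean distances, which the lower bound does not cover.

# Appendix

## A Organization

Section B proves the results of Section 3, and Section C proves those of Section 4. Each uses the notation of the corresponding section.

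## B Proofs related to the RPS algorithm

Put $X^{-1}=0$. By (3) and telescoping,

$$\sum_t\sum_ix_i^tg_i(X^t)\le\sum_t\big(G(X^t)-G(X^{t-1})\big)\le1.\tag{4}$$

We have $K\le\tau D\le2K$. Chernoff bounds for the two counts in Test have error $e^{-\Omega(\gamma^2K)}$. For large $K$ this gives:

- (T1) $\gamma^2/K\le q_i^t\le1$ always.
- (T2) $q_i^t\le2\gamma^2/K$ if $g_i(X^t)\le K^2\tau$ and $g_i(\hat y^t)\le(1+\gamma)\tau$.
- (T3) $q_i^t\ge1/2$ if $g_i(\hat y^t)\ge(1+3\gamma)\tau$.

Appending a zero coefficient shows that $0\le\Phi_t^*\le\Phi_{t+1}^*\le1$.

### B.1 Proof of Lemma 3.1

For $v<t$, write $|x^{v+1}|=\sigma_v+\sigma_v'$, where $\sigma_v$ is the mass on candidates with $g_i(\hat y^v)>(1+\gamma)\tau$.

Any other candidate either satisfies the conditions of (T2) or has $g_i(X^v)>K^2\tau$. In the first case $x_i^{v+1}\le2\gamma^2x_i^v$. In the second case $x_i^{v+1}\le Kx_i^v\le x_i^vg_i(X^v)/(K\tau)$. So (4) gives

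$$\tau\sum_{v<t}\sigma_v'\le2\gamma^2\tau|X^t|+1/K .$$

The coefficients $(\lambda^v,B)$ are feasible in round $v+1$. They give the vector $y^v+(B+1)x^{v+1}$, which is at most $\hat y^v$ because $K\ge B+1$. By (3),

$$\Phi_{v+1}^*\ge\Phi_v^*-1/T+B(1+\gamma)\tau\sigma_v-B\tau(\sigma_v+\sigma_v').$$

Summing gives $\gamma\tau\sum_v\sigma_v\le\tau\sum_v\sigma_v'+2/B$. Since $\tau|x^0|=\gamma$ and $K\ge B=\gamma^{-2}$,

$$\tau|X^t|\le\gamma+\frac2\gamma\Big(2\gamma^2\tau|X^t|+\frac1K\Big)+\frac2{\gamma B}\le5\gamma+\tfrac12\tau|X^t| .\qquad∎$$

### B.2 Proof of Theorem 3.2

Let $O$ be an optimal set. Partition $U=\bigcup_{o\in O}A_o$ into parts $U_o\subseteq A_o$, discarding null parts. Then $\mu(U)=\mathrm{OPT}$. Define

$$\pi_t=e^{-\hat y^t(\cdot)},\qquad\eta_t=G(\hat y^t)-G(y^t),\qquad\omega_o^t=\Big(\int_{U_o}\pi_t\,d\mu-(1+3\gamma)\tau-\gamma\mu(U_o)\Big)_+ .$$

We call $\omega_o^t$ the *excess* of $o$ in round $t$. By (3) and (4), $\sum_t\eta_t\le K^2$.

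**Step 1: each $o$ has positive excess in at most $L$ rounds $t<T$.** In such a round, (T3) gives $x_o^{t+1}\ge Kx_o^t/2$. Also $e^{-x_o^t}\mu(U_o)\ge\int_{U_o}\pi_t\,d\mu>\gamma\mu(U_o)$, so $x_o^t\le1/\gamma$.

In every round $x_o^{t+1}\ge\gamma^2x_o^t$, and $x_o^0\ge\gamma k/n$. If there are $j$ rounds with positive excess, the last one therefore gives

$$(K/2)^{j-1}\le(n/k)\,\gamma^{-2T-2}.$$

For large $K$ we have $\ln(K/2)\ge\max\{\frac12\ln K,\ 24m\ln(1/\gamma)\}$. Since $2T+2\le6mL$, we get $j\le1+L/2+L/4\le L$.

**Step 2: gains move only when the objective rises.** We claim that for $t\le u$, in the norm of $L_2(\mu)$,

$$\|\pi_t-\pi_u\|^2\le16\big(\Phi_u^*-\Phi_t^*+2/T+\eta_t+\eta_u\big).\tag{5}$$

Write $H(y,y')=\|e^{-y/2}-e^{-y'/2}\|^2$. Direct calculation gives

$$H(y,y')=2G\big(\tfrac{y+y'}2\big)-G(y)-G(y'),\qquad H(y,y')\le G(y')-G(y)\ \text{ if }y\le y'.$$

Pad $\lambda^t$ with zeros, and let $y'=X^u+\lambda^t\cdot x\ge y^t$. The inequality above gives

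$$H(y^t,y')\le\Phi_u(\lambda^t)-\Phi_t^*+1/T.$$

The midpoint of $\lambda^t$ and $\lambda^u$ is feasible in round $u$, so the identity gives

$$H(y',y^u)\le\Phi_u^*-\Phi_u(\lambda^t)+1/T.$$

Moreover $H(y^t,\hat y^t)\le\eta_t$ and $H(y^u,\hat y^u)\le\eta_u$. The triangle inequality along $\hat y^t,y^t,y',y^u,\hat y^u$ bounds $H(\hat y^t,\hat y^u)$ by four times the sum of these four bounds. Finally, $\|\pi_t-\pi_u\|^2\le4H(\hat y^t,\hat y^u)$. This proves (5).

**Step 3: the average excess is small.** A *window* is a set $\mathcal W$ of $2L$ consecutive rounds below $T$. By Step 1, each $o$ has zero excess in at least $L$ rounds $u\in\mathcal W$. For each such $u$, we have $\omega_o^t\le\int_{U_o}|\pi_t-\pi_u|\,d\mu$. By Cauchy–Schwarz,

$$\frac{(\omega_o^t)^2}{\mu(U_o)}\le\frac1L\sum_{u\in\mathcal W}\int_{U_o}(\pi_t-\pi_u)^2\,d\mu\qquad(t\in\mathcal W).$$

Let $I=[t_0,t_1)$ consist of $b\ge4$ consecutive windows, and put $R=\Phi_{t_1}^*-\Phi_{t_0}^*$. Sum the last inequality over $o$ and $t$, using (5) within each window. This gives

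$$\sum_{t\in I}\sum_o\frac{(\omega_o^t)^2}{\mu(U_o)}\le64\,(LR+1+K^2)\le64L(R+\gamma^2).$$

By Step 1, the sum of $\mu(U_o)$ over pairs $(o,t)$ with positive excess is at most $L\cdot\mathrm{OPT}$. Since $|I|=2Lb$, a second use of Cauchy–Schwarz gives

$$\frac1{|I|}\sum_{t\in I}\sum_o\omega_o^t\le\frac4b\sqrt{\mathrm{OPT}\cdot R}+\gamma.\tag{6}$$

**Step 4: the excess bounds the error.** Let $\ell=\lambda^t\cdot x$. Comparing $\lambda^t$ with the feasible vector $(1-\gamma)\lambda^t$ gives

$$\tau|\ell|\le\int e^{-X^t(\xi)}\psi(\ell(\xi))\,d\mu+\frac1{\gamma T},\qquad\psi(u)=\frac{e^{-(1-\gamma)u}-e^{-u}}\gamma .$$

Convexity of the exponential gives both $\psi(u)\le1-e^{-u}$ and $\psi(u)\le ue^{-(1-\gamma)u}\le1/e+\gamma$. Since $1/(\gamma T)\le\gamma$,

$$\Phi_t^*\ge\int\big(1-e^{-y^t}-e^{-X^t}\psi(\ell)\big)d\mu-\gamma .$$

The first bound on $\psi$ shows that the integrand is non-negative, so we may restrict the integral to $U$. There we use the second bound, together with

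$$\int_Ue^{-y^t}d\mu\le\eta_t+\tau k+4\gamma+\sum_o\omega_o^t,$$

which holds because $\tau k\le1$. The result is

$$\Phi_t^*+\tau k\ge(1-1/e)\mathrm{OPT}-6\gamma-\eta_t-\sum_o\omega_o^t.\tag{7}$$

**Step 5: iteration.** Let $d_t=(1-1/e)\mathrm{OPT}-\tau k-8\gamma-\Phi_t^*$. This sequence is non-increasing, and $d_0\le\mathrm{OPT}$. The average of $\eta_t$ over $I$ is at most $\gamma$. Averaging (7) over $I$ and applying (6) gives

$$d_{t_1}\le\frac4b\sqrt{\mathrm{OPT}\,(d_{t_0}-d_{t_1})}.$$

Suppose that $d_{t_0}\le4^{-j}\mathrm{OPT}$ and $b=16\cdot2^j$. Then either $d_{t_1}\le0$, or the last inequality gives $d_{t_1}\le4^{-j-1}\mathrm{OPT}$.

Apply this for $j=0,\dots,\lceil\log_4(1/\epsilon)\rceil-1$, which uses exactly $m$ windows. We obtain $d_T\le\epsilon\,\mathrm{OPT}$. By accuracy and Lemma 3.1, $G(y^T)-\tau|y^T|\ge\Phi_T^*-11\gamma$. The theorem follows. ∎

### B.3 Proof of Lemma 3.4

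We treat a probe at level $T$; lower levels are handled in the same way. The *length* of a scan is the time for which its Poisson process runs. Let $\Lambda_v(\xi)$ be the density, with respect to $\mu$, of the expected total length of level-$v$ scans at $\xi$. Let $M_t(i)$ be the expected number of calls to $\mathrm{Test}(i,t)$.

Define, from the top level down,

$$b_t=\sum_{t<u\le T}K^{u-t}(c_u+1),\qquad c_v=K+s\sum_{v\le t\le T}K^{t-v}b_t .$$

We prove by downward induction that

$$M_t(i)\le b_t\,x_i^t\max\{g_i(X^t),\tau\},\qquad\Lambda_v(\xi)\le c_v\,e^{-X^{v-1}(\xi)}.\tag{8}$$

*Tests.* Consider a scan at level $u>t$ on an item of $A_i$. Arrivals labeled $i$ occur at rate $K^ux_i^0$, and each reaches $\mathrm{Test}(i,t)$ with probability $x_i^t/(K^tx_i^0)$. By optional stopping, and including the second part of the probe,

$$M_t(i)=\sum_{u>t}K^{u-t}x_i^t\Big(\int_{A_i}\Lambda_u\,d\mu+\tau\Big).$$

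Since $X^{u-1}\ge X^t$, the integral is at most $c_ug_i(X^t)$. This gives the first bound in (8).

*Scans.* By Wald's identity, $\mathrm{Test}(i,t)$ draws at most $\min\{D,s/g_i(X^t)\}\le s/\max\{g_i(X^t),\tau\}$ items in expectation. All its calls together therefore draw at most $sb_tx_i^t$ items in expectation.

Each item has law $\mu$ and is independent of the decision to draw it. So level-$t$ tests call Free at $\xi$ with density at most

$$sb_tx^t(\xi)\le sb_tK^{t-v}x^v(\xi)\qquad(v\le t).$$

A call to Free reaches level $v$ with probability $e^{-X^{v-1}(\xi)}$. Given this, its two level-$v$ scans have expected total length at most $1/x^v(\xi)$, because it stops at the first hit. The factors $x^v(\xi)$ cancel. The probe's own call contributes at most $(B+2)e^{-X^{v-1}(\xi)}\le Ke^{-X^{v-1}(\xi)}$. This gives the second bound in (8).

*Total.* Put $\beta=16sK=128K^4\le K^5$. Starting from $b_T=0$ and $c_T=K$, downward induction gives

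$$b_t\le K\beta^{T-t}/(4s),\qquad c_v\le K\beta^{T-v}.$$

Since $|x^0|\le k$, the expected number of arrivals and item draws is at most

$$k\sum_tK^t(c_t+1+sb_t)=O(kK\beta^T).$$

Each needs at most one query and $O(T)$ other operations. ∎

### B.4 Proof of Theorem 3.5

**Finding the coefficients.** The function $\Phi_t$ is concave. Its second partial derivatives are at most $1$ in absolute value, since $x^u(\xi)x^v(\xi)e^{-X^t(\xi)}\le1$. Finite differences therefore give gradients of accuracy $1/\mathrm{poly}(T)$ from estimates of $G$ and of the numbers $\tau|x^v|$ of accuracy $1/\mathrm{poly}(T)$.

If the earlier coefficients are accurate, Lemma 3.1 shows that probes estimate these quantities without bias and with variance at most $1$.

After $j$ steps, the Frank–Wolfe method has error $O(C_f/j+\zeta)$, where $C_f$ is the curvature constant and $\zeta$ bounds the error of each linear subproblem (see Jaggi, 2013). Here $C_f\le B^2(T+1)^2$ and $B\le T$. So $\mathrm{poly}(T)$ probes make all $\lambda^t$ accurate, with any prescribed constant probability.

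**Combining prices.** Let $J=\lceil8/\nu\rceil\le9/\nu$ and $\tau_j=j/(Jk)$. For $1\le j<J$, let $y_j$ be the final vector of RPS at price $\tau_j$, and put $y_J=0$. Define

$$V=\min_{1\le j\le J}\big[G(y_j)+\tau_j(k-|y_j|)\big].$$

The last term equals $1$. So Theorem 3.2 gives $V\ge(1-1/e-\epsilon)\mathrm{OPT}-19\gamma$.

We next find $y$ with $|y|\le k$ and $G(y)\ge V-1/J$. If $|y_1|\le k$, take $y=y_1$. Otherwise choose $j$ with $|y_j|>k\ge|y_{j+1}|$, and choose $\zeta\in[0,1]$ so that $y=\zeta y_j+(1-\zeta)y_{j+1}$ has mass $k$. By concavity,

$$G(y)\ge V-(\tau_{j+1}-\tau_j)(1-\zeta)(k-|y_{j+1}|)\ge V-1/J.$$

Hence $V\le\mathrm{OPT}+\nu/8$. We estimate $V$ to within $\nu/8$ by probes and subtract $\nu/4$. The result satisfies (2) with probability at least $0.9$.

**Time.** By Lemma 3.4, the expected time is $O_{\epsilon,\nu}(kK^{6T})=O_{\epsilon,\nu}(k(n/k)^{48m})$, and $m\le32/\sqrt\epsilon$. We cut off each run at ten times this bound and return the median of $O(\log(2/\delta))$ runs. ∎

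### B.5 Proof of Corollary 3.6

Estimate each $|y_j|$ to within $\nu k$, and interpolate as above using the estimates. This gives $y=\zeta y_j+(1-\zeta)y_{j+1}$ with $|y|\le(1+\nu)k$ and $G(y)\ge V-2\nu$.

Write $y_j=X_j+\ell_j$, where $X_j$ is the vector $X^T$ of run $j$ and $X_J=0$. Put

$$y'=X_j+X_{j+1}+(1-3\nu)\big(\zeta\ell_j+(1-\zeta)\ell_{j+1}\big).$$

Then $G(y')\ge(1-3\nu)G(y)$. By Lemma 3.1, $|y'|\le(1-2\nu)k+20\gamma Jk\le(1-\nu)k$.

The vector $y'$ corresponds to at most two calls of Free, one for each run. Draw and store the arrivals of their top-level scans once. Let $S$ consist of the labels of those arrivals whose Keep succeeds. Each outcome is evaluated when first needed and then stored. Thus $S$ is a Poisson sample with intensity $y'$. This gives the size bound and $\mathbb EF(S)=G(y')$.

Given $z$, draw $\lceil1/\nu\rceil$ uniform values $u$. Run these calls on each $(z,u)$, and return the hit most similar to $z$. Each call is marginally the first part of a probe, so Lemma 3.4 bounds the time. A hit of similarity above $u$ is found whenever $u<\max_{i\in S}w(i,z)$. The expected loss relative to that maximum is therefore at most $\nu$. ∎

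## C Proofs related to the lower bound

### C.1 Codes and expansion

**Codes.** Let $\Omega$ be $\mathbb F_2$ or $\Sigma$. Take the image of a uniform linear map $\mathbb F_2^b\to\Omega^{2\Delta}$, where $b=\lceil(3a+1)\log_2(2\Delta|\Omega|)\rceil$.

At most $(2\Delta|\Omega|)^{3a}$ nonzero linear functionals are supported on at most $3a$ coordinates. Each vanishes on the image with probability $2^{-b}$. So (C1) holds with probability $1-o(1)$.

The image of each nonzero vector is uniform, so it violates (C2) or (C3) with probability $e^{-\Omega(\Delta)}$. A union bound over the $2^b=\Delta^{O(1)}$ vectors proves that the codes exist.

**Expansion.** With probability $1-o(1)$, every set of $s\le N^{1-\theta}$ bundles touches at least $(2\Delta-a)s$ sites. To see this, expose their ports in turn. Each repeats an earlier site with probability at most $s/N$. So the failure probability is at most

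$$\sum_{s\le N^{1-\theta}}n^s\binom{2\Delta s}{as}\Big(\frac sN\Big)^{as}\le\sum_{s\ge1}\big[n(2e\Delta N^{-\theta})^a\big]^s=o(1).$$

Expansion has two consequences.

- (E1) Every nonempty set of $s\le N^{1-\theta}$ bundles has a member that shares at most $2a$ sites with the others. Indeed, a site used $u\ge2$ times accounts for $u-1\ge u/2$ repeats, so at most $2as$ ports lie at shared sites.
- (E2) If $R$ is a set of at most $N^{1-\theta}-1$ sites, then at most $|R|$ bundles have more than $a$ ports in $R$. Otherwise $s=|R|+1$ of them would touch at most $|R|+(2\Delta-a-1)s<(2\Delta-a)s$ sites.

### C.2 Proof of Lemma 4.1

Call a pair $(v,b)$ a *half-site*. A nonempty candidate points at $2\Delta$ half-sites and shows one symbol at each.

**YES model.** Select $(i,c_i,c_i')$ for every special bundle $i$. Right ports at $v$ then point at $(v,x_v)$, and left ports point at $(v,x_v+1)$.

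The number $Y$ of selected candidates pointing at a given half-site is binomial with mean $d$. Their symbols run through one coset of $\Gamma$, so they cover a fraction $\min\{1,Y/d\}$ of its clients. The expected uncovered fraction is therefore at most $d^{-1/2}\le\alpha/200$.

Deleting candidates to meet the budget removes $O(\sqrt k)$ of them in expectation, which loses $o(1)$. Markov's inequality gives the first claim.

**NO model, reduction to the relaxation.** Let $S$ be a set of at most $k$ nonempty candidates. Let $d\cdot\ell(v,b)$ be the number of its members pointing at $(v,b)$. Writing $\langle\cdot\rangle$ for the average over half-sites, we have $\langle\ell\rangle\le k/(pdN)\le1$.

Call a site *crowded* if more than $h$ members of $S$ touch it. At most an $\alpha$ fraction of sites are crowded.

Say that a site *clashes* if two members with different pairs $(i,c')$ show symbols in the same coset of $\Gamma$ there. At a site with no clash, the distinct symbols lie in $Z$ independently, each with probability $1/d$. The covered fraction of each of its half-sites is then at most

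$$1-(1-1/d)^{d\ell}\le1-e^{-\ell}+1/d.$$

We bound clashes at uncrowded sites in two parts.

- *Within a bundle.* Only bundles with at most $h$ members in $S$ matter, and they contain at most $kh$ pairs. By (C3), each pair clashes at no more than $4\Delta d/q$ sites. There are $p\Delta N\ge k\Delta/d$ sites, so the affected fraction is at most $4hd^2/q\le\alpha$.
- *Between bundles.* Fix $S$ and everything except the symbols $\sigma_i$. These clashes are independent across sites, and each has probability at most $h^2d/q\le\alpha/2$. By Hoeffding's inequality, they affect more than an $\alpha$ fraction with probability $e^{-\Omega(k\Delta)}$. Since $\Delta\ge\log^2n$, we may take a union bound over all $S$.

So with probability $1-o(1)$, every feasible $S$ satisfies

$$F(S)\le1-\langle e^{-\ell}\rangle+4\alpha.\tag{9}$$

**NO model, effect of the twist.** Put $\chi_j=-1$ for $j\le0$ and $\chi_j=1$ for $j\ge1$. For a site $v$ in layer $j$, define

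$$\phi(v,b)=(-1)^{j+r}+\chi_j(-1)^{b+x_v}.$$

Then $|\phi|\le2$ and $\langle\phi\rangle=1/p$. We claim that, with probability $1-o(1)$, the average of $\phi$ over the half-sites of every nonempty candidate is at most $\alpha$.

An anchor's candidate uses reference bits, and $\phi=0$ at each of its half-sites. For an ordinary candidate, the first term of $\phi$ cancels between its two layers. For the second term there are three cases.

- If the bundle is special and $c=c_i$, the candidate uses reference bits. For family $j\ne0$, its two sides contribute $-\chi_j$ and $\chi_{j+1}=\chi_j$. For $j=0$ they contribute $\chi_0$ and $\chi_1=-\chi_0$. Both pairs cancel.
- If the bundle is special and $c\ne c_i$, its bits differ from the reference bits by a nonzero codeword. Then (C2) applies.
- If the bundle is not special, its bits are uniform. Hoeffding's inequality and a union bound over at most $n$ candidates apply.

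This proves the claim, and hence $\langle\phi\ell\rangle\le\alpha$ for every feasible $S$.

Put $u=\phi/(8p)$. The tangent to $e^{1-\ell}$ at $\ell=1-\ln(1+u)$ gives

$$e^{1-\ell}\ge(1+u)\big(2-\ln(1+u)-\ell\big)\ge2+u-u^2-(1+u)\ell .$$

Averaging yields

$$\langle e^{1-\ell}\rangle\ge1+\frac1{8p^2}-\frac1{16p^2}-\alpha.$$

With (9), this gives

$$F(S)\le1-\frac1e-\frac1{16ep^2}+5\alpha\le1-\frac1e-\frac1{50p^2}.\qquad∎$$

### C.3 Proof of Lemma 4.2

The graph has the same law in both models. Fix a graph satisfying (E1) and (E2), and fix the algorithm's coins. The *type* of a bundle records whether it is special. Put $H=\lfloor N^{1-\theta}/(5\Delta)\rfloor$.

**Closure.** Given the types and a set $I$ of bundles, start with an empty set $R$ of sites. Repeatedly *open* a member of $I$ that is an anchor or has more than $a$ ports in $R$. If the opened bundle is special, add its sites to $R$.

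The outcome does not depend on the order, and it grows with $I$. Let $J$ be the final set of opened special bundles. Let $\Pi_{I,J}$ be the law of the data on $I$ in the NO model when exactly the members of $J$ are special.

**Claim.** *Fix types for which $I$ contains at most $H$ special bundles. In the NO model, the data on $I$ have law $\Pi_{I,J}$. The same holds in the YES model if $R$ misses layer $0$.*

*Proof.* First consider the symbols in the YES model. By (E1), some special member $i$ of $I$ shares at most $2a$ sites with the other special members. By (C1), the codeword $c_i'$ masks those coordinates. The remaining coordinates are masked by variables $s_v$ that appear in no other data on $I$. So $\sigma_i$ is uniform and independent of all other data. Remove $i$ and repeat. The symbols thus have the same law as in the NO model.

Now consider the bits in either model. All anchors in $I$ are open. By (E1), if unopened special members exist, one of them shares at most $2a$ sites with the others. It also has at most $a$ ports in $R$, and $R$ contains every site of $J$. So $c_i$ masks at most $3a$ shared coordinates, and private bits $x_v$ mask the rest. Hence $\beta_i$ is uniform and independent of all other data, as for a non-special bundle.

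Repeating this leaves only $J$. The bits of $J$ have the same law in both models if its sites avoid layer $0$. ∎

**An ideal process.** Draw the types independently, but inspect a type only when its bundle is opened. Let $I_t$ consist of the first $t$ bundles requested.

At request $t$, extend the closure to $I_t$. Halt as soon as more than $H$ special bundles are open. Otherwise let $J_t$ be the set of open special bundles, and answer from $\Pi_{I_t,J_t}$ conditioned on the earlier answers.

The marginal of $\Pi_{I_t,J_t}$ on $I_{t-1}$ is $\Pi_{I_{t-1},J_{t-1}}$. To see this, apply the Claim to $I_{t-1}$ with exactly $J_t$ special. Its closure is unchanged, because every bundle opened earlier keeps its type. So the conditional probabilities telescope. Given the types, a completed transcript has the probability that its final law $\Pi_{I,J}$ assigns to it.

Call a pair of types and transcript *good* if at most $H$ requested bundles are special and $R$ misses layer $0$. By the Claim, each good pair has the same probability in the ideal process, the YES model and the NO model. It remains to show that the ideal process is good with probability $1-o(1)$.

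**Few special bundles.** Inspect the remaining requested types at the end. Every inspected bundle is special with conditional probability $\rho$. Thus more than $H$ are special with probability at most $\rho W/H=o(1)$.

**Reaching layer $0$.** Let $R_j$ be the part of the final set $R$ in layer $j$, and let $u_j=\mathbb E|R_j|$. Then $u_j\le\Delta\rho W$ for every $j$.

We always have $|R|\le2\Delta(H+1)\le N^{1-\theta}-1$. By (E2), at most $|R_j|+|R_{j+1}|$ bundles of an ordinary family $j$ are opened. Each is special with conditional probability $\rho$, and in that case it adds at most $\Delta$ sites to each of its layers. Anchors touch only layers $\pm r$. Therefore

$$u_j\le\Delta\rho\,(u_{j-1}+2u_j+u_{j+1})\qquad(|j|<r).$$

It follows that $\max_{|j|\le b}u_j\le4\Delta\rho\max_{|j|\le b+1}u_j$ for $0\le b<r$. Hence

$$\mathbb P(R_0\ne\emptyset)\le u_0\le(4\Delta\rho)^{r+1}W\le(4\Delta)^{r+1}N^{-2\theta}=o(1).\qquad∎$$

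### C.4 Proof of Theorem 4.3

**From queries to reads.** Give the algorithm the full description of every client it draws. The client distribution does not depend on the instance.

A query *touches* bundle $i$ if its candidate belongs to $i$ and a port of $i$ is attached to the client's site. Any other query has answer $0$. Given the graph, we can therefore simulate the algorithm by reading only the bundles it touches.

Suppose the algorithm makes $Q$ queries in the NO model. Until bundle $i$ is touched, the run learns about its ports only through unsuccessful queries to $i$. This is because the data of other bundles do not depend on those ports.

Each query tests at most one port. So each of the first $N/2$ queries to $i$ is its first touch with conditional probability at most $2/N$. At most $2Q/N$ bundles receive more than $N/2$ queries. The expected number of touched bundles is thus at most $4Q/N$.

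If $Q\le NW/\log n$, the simulation exceeds $W$ reads with probability $o(1)$ in the NO model. Apply Lemma 4.2 to the simulation cut off at $W$ reads. It shows that the same is true in the YES model, and that the outputs in the two models have total variation distance $o(1)$.

On the other hand, by Lemma 4.1 a correct estimate is at least $1-1/e-\epsilon-\nu-\alpha$ on $99\%$ of YES instances. It is at most $1-1/e-1/(50p^2)$ on almost all NO instances. These ranges are disjoint, so an algorithm with success probability $2/3$ distinguishes the models. Therefore

$$Q>\frac{NW}{\log n}\ge\min\{nk,\ k(n/k)^{r+1}\}\,n^{-2\theta-o(1)}.$$

Since $\theta>0$ was arbitrarily small, this proves the bound for binary similarities.

**Exemplar-based clustering.** Before padding, the construction has $n'\le n/\log n$ candidates. Form a dataset from these and $n-n'$ independent clients. Put distance $1$ between a candidate and each client it covers, and distance $2$ between all other distinct points. Place the phantom at distance $2$ from every point. This is a metric, and the scaled similarity is $1-\mathrm{dist}/2$.

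Since $k\log n=o(n)$, with probability $1-o(1)$ the sampled clients preserve the coverage of all feasible sets up to $o(1)$. The candidate points and the exemplars themselves make up an $o(1)$ fraction of the dataset. Every other point contributes $1/2$ if a selected candidate covers it, and $0$ otherwise. So the clustering optimum is $\mathrm{OPT}/2\pm o(1)$.

A distance query needs at most one similarity query. Twice the clustering estimate still separates the two models, because $\epsilon+2\nu+\alpha<1/(50p^2)$. The same lower bound follows. ∎
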